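# Rationalizing Income-Lipschitz Demand: A Computational Threshold at Exponent One Half

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finitely many observations of a utility maximizing agent can be rationalized in polynomial time, by a theorem of Afriat [1]. If the agent's demand is income-Lipschitz, then finitely many observations also suffice to forecast it, as Beigman and Vohra [3, 4] showed. We ask how much of the agent's regularity an efficient rationalization can retain.

With three or more goods the answer is exactly half. From any sample of an income-Lipschitz demand we construct, in polynomial time, a concave utility whose demand fits the sample and is Hölder continuous with exponent 1/2, with a constant independent of the sample. For every exponent above 1/2 the task is NP-hard. This remains so if only an approximate fit is required, and if the Lipschitz constant of the true demand is arbitrarily close to the least possible. Hence income-Lipschitz demands are not properly PAC learnable in polynomial time unless NP = RP. With two goods the exponent 1 can be retained.

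## 1. INTRODUCTION

An economist who fits a demand function usually wants two things of it. It should be rational, so that welfare calculations based on it make sense. It should also be stable, so that nearby budgets receive nearby forecasts. Each requirement alone is easy to meet. Afriat's construction [1] gives a rational fit, and McShane's formula [19], applied to each good, gives a Lipschitz fit. This paper is about meeting both at once.

Suppose the observations are known to come from a demand that is rational and Lipschitz. Can we compute a rational demand that agrees with them and whose Lipschitz constant does not grow with their number? If not, what modulus of continuity can be guaranteed?

We show that for any fixed number $d\ge3$ of goods, the Hölder exponent $1/2$ is attainable in polynomial time and every larger exponent is NP-hard to attain. For $d=2$ the exponent $1$ is attainable. It also follows that, for three goods, the least Lipschitz constant of a rational fit to $n$ observations is NP-hard to approximate within a factor $n^\gamma$, for some $\gamma>0$.

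The question comes from Beigman and Vohra [4], who bound the fat shattering dimension of income-Lipschitz demands. To turn this bound into an efficient learner one needs a hypothesis that fits the sample and stays in the class. Section 7 of [4] states, without proof, that the Afriat algorithm supplies one with the same Lipschitz bound. Our lower bound shows that, unless P = NP, no polynomial time algorithm does so, even if the bound may grow by an arbitrary constant factor. Our upper bound shows that efficient learning by rational hypotheses is nevertheless possible, using a modified algorithm and a larger class.

Later work on efficient learning from revealed preference has mostly restricted the form of the utility. Zadimoghaddam and Roth [26] treat linear and separable concave utilities, and Balcan et al. [2] treat several parametric families. Gauthier, Malhotra and Troccoli Moretti [13] use the learnability of Lipschitz demand to bound the power of revealed preference tests. Hardness is known for structural restrictions such as weak separability (Echenique [8]). The observation that a class can be hard to learn because of the form required of the hypothesis is due to Pitt and Valiant [20]. We know of no earlier hardness result for rationalization under a modulus of continuity, nor of an efficient rationalization of general Lipschitz demand with a modulus independent of the sample.

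## 2. DEMAND AND REGULARITY

There are $d\ge2$ goods and income is normalized to 1, so the budget set at prices $p$ is $B(p)=\{x\in\mathbb R^d_+:p\cdot x\le1\}$. As in [4], prices range over $\Gamma=(1,\infty)^d$ with the metric
$$d_P(p,p')=\max_k|1/p_k-1/p'_k|.$$
Observed prices lie in the box $Q=[2,R]^d$, where $R\ge4$ is a fixed integer. A *demand* is a map $h$ from prices to $\mathbb R^d_+$ with $p\cdot h(p)=1$.

DEFINITION 1. *A demand $f$ on $\Gamma$ belongs to $\mathcal C_d(L)$ if there is a continuous, concave, monotone utility $u$ whose unique maximizer on each $B(p)$ is $f(p)$, and $f$ is $L$-income-Lipschitz:*
$$\|f(p)-f(p')\|_\infty\le L\,d_P(p,p').$$

Comparing two budgets at each of which all prices are equal shows that $L\ge1/d$. The Cobb-Douglas demand $f_k(p)=1/(dp_k)$ attains this value.

We ask less of hypotheses. A demand $h$ on $Q$ is *rational* if it satisfies the generalized axiom of revealed preference [25]: whenever $p_1,\dots,p_k\in Q$ satisfy $p_i\cdot h(p_{i+1})\le1$ for all $i<k$, we have $p_k\cdot h(p_1)\ge1$. Every demand that uniquely maximizes a utility is rational.

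DEFINITION 2. *For $0<\alpha\le1$, the class $\mathcal H_d(\alpha,K)$ consists of the rational demands $h$ on $Q$ with*
$$\|h(p)-h(p')\|_\infty\le K\,d_P(p,p')^\alpha.$$

## 3. REVEALED PREFERENCE

### 3.1 Regular Rationalizations

Afriat's utility is piecewise linear, and its demand is not single valued. Matzkin and Richter [18] obtain strict concavity by subtracting a small strictly convex term from each piece. Chiappori and Rochet [6] obtain a smooth utility, and Lee and Wong [17] a differentiable demand. In these constructions the size of the perturbation depends on the data, and so does the resulting modulus of continuity.

Without income effects, demand is up to sign the gradient of a convex function. Interpolation by Lipschitz gradients of convex functions is characterized by pairwise inequalities with a quadratic term, and no regularity is lost (Taylor, Hendrickx and Glineur [24]). Smooth interpolation with no shape constraint is also efficient in fixed dimension, up to a constant factor (Fefferman and Klartag [9]).

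Our algorithm puts a quadratic term of this kind into Afriat's inequalities, in the form they take for nonlinear budgets (Forges and Minelli [10]). What we add is that its coefficient can be fixed before seeing the data.

### 3.2 Piecewise Quadratic Utility Functions

In this section $L\ge1$ is an integer and $c=1/(8dL)$.

LEMMA 1. *Let $f\in\mathcal C_d(L)$ have utility $u$. Let $p\in Q$, $x=f(p)$ and $y\in f(Q)$. If $y\ne x$ and $u(y)\ge u(x)$, then $p\cdot(y-x)>c\|y-x\|_2^2$.*

Proof: Put $z=y-x$, $a=p\cdot z$ and $\tau=2c$. Uniqueness of the maximizer gives $a>0$. Also $\|x\|_1,\|y\|_1\le1/2$, so $\|z\|_2^2\le\|z\|_\infty$. Suppose that $a\le c\|z\|_2^2$, and define
$$\pi=p-\tau z,\qquad \mu=\pi\cdot y=1+a-\tau z\cdot y,\qquad p'=\pi/\mu.$$
Then $\pi_k\ge3/2$ and $|\mu-1|\le\tau\|z\|_\infty$. Therefore
$$\Big|\frac{\mu}{\pi_k}-\frac1{p_k}\Big|\le\frac{|\mu-1|}{\pi_k}+\frac{\tau|z_k|}{\pi_kp_k}\le\tau\|z\|_\infty.$$
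So $p'\in\Gamma$, and $x'=f(p')$ satisfies $\|x'-x\|_\infty\le\|z\|_\infty/(4d)$. Hence $|z\cdot(x'-x)|\le\|z\|_2^2/4$.

Since $p'\cdot y=1$, we have $u(x')\ge u(y)\ge u(x)$, and so $p\cdot x'\ge1$. Consequently
$$0=\pi\cdot(x'-y)=p\cdot(x'-y)-\tau z\cdot(x'-x)+\tau\|z\|_2^2\ge-a+\tfrac32c\|z\|_2^2,$$
a contradiction. $\square$

**Algorithm 1** Quadratic Utility Algorithm

> Input $(p_1,x_1),\dots,(p_n,x_n)$
>
> $g_i(x)\leftarrow p_i\cdot(x-x_i)-c\|x-x_i\|_2^2$ for each $i$
>
> Solve the linear system $y_j\le y_i+s_ig_i(x_j)$, $s_i\ge1$, for $1\le i,j\le n$
>
> Return $\hat u(x)=\min_i\{y_i+s_ig_i(x)\}$ for $x\in[0,1]^d$

Outside the cube, $\hat u$ is defined by first truncating each coordinate at 1.

THEOREM 2. *Given observations of $f\in\mathcal C_d(L)$ at prices in $Q$, algorithm 1 returns in polynomial time a continuous, concave, monotone utility. Its demand $h$ is single valued, agrees with the observations, and satisfies*
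$$\|h(p)-h(p')\|_2\le5\sqrt{dLR}\;d_P(p,p')^{1/2}\qquad\text{for all }p,p'\in\Gamma.$$

Proof: We first show that the system is feasible. Let $r_i$ be the number of indices $j$ with $u(x_j)>u(x_i)$. Take $y_i=-T^{2r_i}$ and $s_i=T^{2r_i+1}$ with $T$ large.

- If $x_j=x_i$, the constraint holds with equality.
- If $x_j\ne x_i$ and $u(x_j)\ge u(x_i)$, then $g_i(x_j)>0$ by lemma 1, so $y_j-y_i\le T^{2r_i}\le s_ig_i(x_j)$.
- If $u(x_j)<u(x_i)$, then $y_j-y_i\le-(T^2-1)T^{2r_i}\le s_ig_i(x_j)$.

Linear programming therefore finds a solution in polynomial time.

On the cube, which contains all the budget sets, each $g_i$ is strictly concave with partial derivatives in $(0,R+1/8]$. So $\hat u$ is continuous, concave and monotone, and $h$ is single valued and exhausts the budget. Since $\hat u(x_i)=y_i$ and $\hat u\le y_i$ on $B(p_i)$, we have $h(p_i)=x_i$.

Let $x=h(p)$, $x'=h(p')$ and $\Delta=d_P(p,p')$. By symmetry assume $\hat u(x')\ge\hat u(x)$. The bundle $x''$ with coordinates $x''_k=x'_kp'_k/p_k$ lies in $B(p)$, and
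$$\|x''-x'\|_1=\sum_kp'_kx'_k\,|1/p_k-1/p'_k|\le\Delta.$$
Put $m=(x+x'')/2\in B(p)$. Comparing $m$ with the midpoint of $x$ and $x'$ gives, for every $i$,
$$y_i+s_ig_i(m)\ge\hat u(x)+s_i\Big(\frac c4\|x-x'\|_2^2-\big(R+\tfrac18\big)\frac\Delta2\Big).$$
The bracket does not depend on $i$. It cannot be positive, because $\hat u(m)\le\hat u(x)$. Thus $\|x-x'\|_2^2\le16dL(R+1/8)\Delta\le25dLR\Delta$. $\square$

The multipliers $s_i$ may be exponentially large, but they do not enter the bound. Since $\hat u$ is strongly concave on the cube, the ellipsoid method [14] computes $h(p)$ to any given precision in polynomial time.

## 4. EFFICIENT LEARNING

The learner receives pairs $(p_i,f(p_i))$, with prices drawn independently from an unknown distribution on $Q$. The error of a hypothesis is $er(h)=\mathbb E\|h(p)-f(p)\|_\infty^2$. From now on $d$ is fixed. Running times refer to observations with coordinates in $\mathbb Q$, and may depend polynomially on their bit length.

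DEFINITION 3. *A class $\mathcal C$ is efficiently learnable by $\mathcal H$ if some algorithm, for every $f\in\mathcal C$, every distribution and all $\varepsilon,\delta\in(0,1)$, runs in time $\mathrm{Poly}(1/\varepsilon,1/\delta)$ and with probability at least $1-\delta$ returns a description of some $h\in\mathcal H$ with $er(h)<\varepsilon$.*

Any description is allowed from which $h(p)$ can be computed within $\zeta$ in time polynomial in $1/\zeta$ and in the lengths of the description and of $p$. The usual covering argument shows that the only difficulty is to find a hypothesis fitting the sample.

LEMMA 3. *Fix $\alpha,K,L$ and let $f\in\mathcal C_d(L)$. For a sample of size $\mathrm{Poly}(1/\varepsilon,1/\delta)$, with probability at least $1-\delta$, every $h\in\mathcal H_d(\alpha,K)$ that agrees with the sample has $er(h)<\varepsilon$.*

Proof: Divide $Q$ into $k^d$ cells of $d_P$-diameter at most $1/k$, where $k$ is the least positive integer with $(K+L)^2k^{-2\alpha}\le\varepsilon/2$. On a cell containing a sample point, the squared error is at most $\varepsilon/2$. Elsewhere it is at most $1/4$. The expected mass of the cells missed by $n$ draws is at most $k^d/n$. For $n\ge2k^d/(\varepsilon\delta)$, this mass exceeds $\varepsilon/2$ with probability at most $\delta$. $\square$

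## 5. LOWER BOUND

We reduce from 3-colorability of connected planar graphs, which is NP-complete [12].

THEOREM 4. *Fix $d\ge3$, $L>1/d$ and $\alpha\in(1/2,1]$. Given a connected planar graph with $N$ vertices and an integer $K\ge1$, one can compute in time $\mathrm{Poly}(N,K)$ a set of observations with prices in $Q$, and a number $\eta\ge1/\mathrm{Poly}(N,K)$, such that:*

1. *If the graph is 3-colorable, some $f\in\mathcal C_d(L)$ agrees with all the observations.*
2. *If some $h\in\mathcal H_d(\alpha,K)$ has $\|h(p)-x\|_\infty\le\eta$ for every observation $(p,x)$, then the graph is 3-colorable. A coloring can then be computed from approximate values of $h$ in time $\mathrm{Poly}(N,K)$.*

The idea is as follows. The budgets that an agent ranks equally form a surface over the plane of relative prices, and demand reveals the slope of this surface. We reveal slopes over a drawing of the graph in which each edge has been cut by a gap of width $w$. Across a gap the surface can rise or fall by an unobserved amount of order $w^2$, which encodes a difference of colors. A device at the gap makes a forbidden amount costly: it forces demand to change by about $w$ when income changes by about $w^2$. This is incompatible with any exponent above $1/2$.

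We give the proof for $d=3$ and list the changes for larger $d$ at the end. Decreasing $\alpha$ slightly, we may assume $\alpha\in\mathbb Q$. The letter $C$ denotes absolute constants.

### 5.1 Slopes and Leaves

We use the coordinates
$$q=\Big(\frac{p_1}{p_3}-1,\ \frac{p_2}{p_3}-1\Big),\qquad t=\frac{27}{p_1p_2p_3}-1.$$
The cube $J=[-1/10,1/10]^3$ in these coordinates lies in the interior of $[2,4]^3\subset Q$. The *slope field* $\theta=(\theta_1,\theta_2)$ of a demand $h$ is
$$\theta_i=(3p_ih_i-1)\frac{1+t}{1+q_i}.\tag{1}$$
Together with the budget equation it determines $h$. It vanishes for the Cobb-Douglas demand, and $|\theta_i|\le3$ on $J$ for every demand. Logarithmic differentiation and the identity $\sum_{i=1}^3(3p_ih_i-1)=0$ give
$$dt-\theta\cdot dq=-3(1+t)\,h\cdot dp.\tag{2}$$

Let $\Sigma=[0,10^{-3}]^2$. A *leaf* is a $C^1$ function $G:\Sigma\to[-1/50,1/50]$ with $\nabla G(q)=\theta(q,G(q))$. Leaves are the income compensation functions of integrability theory [15], written in our coordinates.

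LEMMA 5. *If $h$ is continuous and rational on $Q$, then a leaf passes through every point of $\Sigma\times[-1/100,1/100]$.*

Proof: Let $p^\circ$ be the corresponding price. Let $X$ consist of $h(p^\circ)$ and all bundles revealed preferred to it through a finite chain of budgets in $Q$. The function $E(p)=\inf_{x\in X}p\cdot x$ is positive, concave and homogeneous on the open orthant. Rationality gives $E(p^\circ)=1$.

Suppose $p$ is interior to $Q$ and $E(p)=1$. For $s<1$ close to 1, the set $B(sp)$ meets $X$, so $h(sp)\in X$. Letting $s\to1$ gives $p'\cdot h(p)\ge E(p')$ for all $p'$, with equality at $p'=p$. Thus $p\mapsto h(p/E(p))$ is a continuous selection of supergradients wherever $p/E(p)$ is interior to $Q$. On that set $E$ is $C^1$, and this selection is its gradient.

The surface $E=1$ is the graph of a continuous function $t=G(q)$. By (2), it satisfies $\nabla G=\theta(q,G)$ as long as it stays in $J$. Since $|\theta_i|\le3$, over $\Sigma$ it never leaves $|t|\le1/50$. $\square$

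The next lemma goes from surfaces to utilities. Its last step is the classical exponential concavification (see Kannai [16]).

LEMMA 6. *Let $V>-1$ be a $C^2$ function on $J$ with $\partial_tV>0$, equal to $t$ near the boundary of $J$. Let $f$ have slope field $\theta=-\nabla_qV/\partial_tV$ on $J$ and be the Cobb-Douglas demand elsewhere. If $\|\theta\|_{C^1}$ is below a positive constant depending only on $L>1/3$, then $f\in\mathcal C_3(L)$.*

Proof: In the variables $r_k=1/p_k$, the map $f$ is $r/3$ plus a compactly supported perturbation of $C^1$ norm at most $C\|\theta\|_{C^1}$. So it is $L$-income-Lipschitz and is a diffeomorphism of the open orthant. The derivative of its inverse $p=\pi(x)$ is close to $-\mathrm{diag}(1/(3x_k^2))$, and hence is negative definite as a quadratic form.

Extend $V$ by $t$ outside $J$, and put $I(p)=(1+V)^{1/3}$ and $U=I\circ\pi$. By (2), $\nabla I=-\nu f$ for a positive $C^1$ function $\nu$. Differentiating $\pi(x)\cdot x=1$ then gives
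$$\nabla U(x)=\nu(\pi(x))\,\pi(x).$$
So $U$ is $C^2$ and increasing, and its Hessian is negative definite on the plane orthogonal to $\nabla U$.

Outside a compact subset of the open orthant, $U$ is the concave function $9(x_1x_2x_3)^{1/3}$. On that compact set, $\nabla^2U-k\nabla U\nabla U^{\mathsf T}$ is negative definite for large $k$. Hence $u=-e^{-kU}$ is concave, monotone and continuous on $\mathbb R^3_+$.

Every maximizer $x$ of $u$ on $B(p)$ is strictly positive and exhausts the budget. The first order condition then says $\pi(x)=p$, that is, $x=f(p)$. $\square$

### 5.2 The Observations

**Parameters.** Fix an absolute constant $C_0\ge1$ with two properties on $J$: the slope field of any $h\in\mathcal H_3(\alpha,K)$ is $\alpha$-Hölder in $(q,t)$ with constant $C_0K$, and changing $h(p)$ by $\eta$ changes (1) by at most $C_0\eta$. Let $\rho\in\mathbb Q$ be a small positive constant depending only on $L$. Put
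$$M=20N,\qquad S=\{\pm M,\pm2M\},\qquad \ell=10^{-5}/N,$$
$$\lambda=\rho w^2/M,\qquad \kappa=\rho\ell\lambda/100,\qquad D=10NM\lambda,$$
where $w<\ell$ and then $\eta$ are reciprocals of integers chosen so that
$$C_0K(2D)^\alpha w\le\kappa/2,\qquad 4C_0K\eta^\alpha\le\kappa.\tag{3}$$
The first inequality holds once $w^{2\alpha-1}$ is below a constant multiple of $1/(KN^3)$. Because $\alpha>1/2$, both $1/w$ and $1/\eta$ can be taken polynomial in $N$ and $K$. This is the only use of that assumption.

**The drawing.** A planar graph has a visibility representation with integer coordinates in $[0,3N]$, computable in polynomial time [22, 23]. In it the vertices are disjoint horizontal segments. Each edge is a vertical segment that joins the segments of its endpoints and meets no other vertex segment. Scale this drawing by $10\ell$, so that it lies in $\Sigma$. Write $e^-$ and $e^+$ for the lower and upper endpoints of an edge $e$.

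Let $a_e$ be the point of $e$ at distance $5\ell$ from its lower end, and put
$$a'_e=a_e+(0,w),\qquad b_e=a_e+(3\ell,0),\qquad b'_e=b_e+(0,w).$$
We call $a_eb_e$ the *lower jaw* of $e$ and $a'_eb'_e$ its *upper jaw*. The segments $a_ea'_e$ and $b_eb'_e$ are its *gaps*.

Deleting the open segments $a_ea'_e$ from the drawing leaves one component for each vertex $v$, which we call the *body* of $v$. The lower jaw of $e$ is attached to the body of $e^-$ and the upper jaw to the body of $e^+$. Distinct bodies, taken with their jaws, are at distance at least $w$.

**Auxiliary functions.** Fix $C^2$ piecewise polynomial cutoffs $\beta$ and $\chi$, defined over $\mathbb Q$, with values in $[0,1]$. The function $\beta$ is 1 on $[-1,1]^2$ and 0 outside $[-2,2]^2$. The function $\chi$ is 1 for $|t|\le1/25$ and 0 for $|t|\ge1/20$. Put $\beta_e(q)=\beta((q-b_e)/\ell)$. These functions have disjoint supports, and the support of $\beta_e$ misses all bodies and the jaws of all other edges. Define
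$$\psi(s)=\sum_{k\in\mathbb Z,\ \mathrm{dist}(k,S)>2}\big(1-4(s-k)^2\big)_+^3,\qquad \xi(t)=\rho\ell\lambda\,\chi(t)\,\psi(t/\lambda).$$
Thus $\psi$ vanishes within distance $5/2$ of $S$ and oscillates between 0 and 1 elsewhere. We have $0\le\xi\le100\kappa$, and $|\xi^{(j)}|\le C\rho\ell\lambda^{1-j}$ for $j\le2$. Finally, put
$$Z_e(q,t)=\frac{\xi(t)\nabla\beta_e(q)}{1+\beta_e(q)\xi'(t)}.$$
The denominator is close to 1. The terms arising on differentiation satisfy
$$|\xi'\nabla\beta_e|\le C\rho,\qquad |\xi\xi''\nabla\beta_e|\le C\rho^2\ell,\qquad |\xi\nabla^2\beta_e|+|\xi\xi'|\,|\nabla\beta_e|^2\le C\rho\lambda/\ell.$$
Since $\lambda<\ell$, it follows that
$$\|Z_e\|_{C^1}\le C\rho.\tag{4}$$
For small $\rho$, both $\xi$ and $Z_e$ are therefore 1-Lipschitz.

**The data.** We prescribe a slope $\theta^*$ on three kinds of pieces.

| $q$ lies on | range of $t$ | $\theta^*(q,t)$ |
|---|---|---|
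| a body | $[-1/50,1/50]$ | $0$ |
| a lower jaw | $[-2\lambda,2\lambda]$ | $0$ |
| the upper jaw of $e$ | $[-1/50,1/50]$ | $-Z_e(q,t)$ |

The prescriptions agree where pieces meet. In each piece choose an $\eta$-dense set of $O(N/\eta^2)$ points, taking $q$ and $p_3$ on fine grids in $\mathbb Q$. At each chosen point, record the price and the bundle that (1) assigns to $\theta^*$. These are the observations. They have coordinates in $\mathbb Q$ and are computed in polynomial time.

### 5.3 From a Coloring to a Demand

LEMMA 7. *If the graph is 3-colorable, some $f\in\mathcal C_3(L)$ has slope field $\theta^*$ on every piece.*

Proof: Number the colors $0,1,2$, and let $\sigma_v$ be $M\lambda$ times the color of $v$. Then $\sigma_{e^+}-\sigma_{e^-}\in\lambda S$ for every edge.

Take the function that equals $\sigma_v$ within distance $w/3$ of the body and jaws of $v$, and 0 elsewhere. Convolve it with a smooth kernel of radius $w/4$. The result $\sigma(q)$ equals $\sigma_v$ near the body and jaws of $v$. Since $M\lambda=\rho w^2$, it satisfies $|\nabla^j\sigma|\le C\rho w^{2-j}$ for $j\le2$. Define
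$$T=t-\chi(t)\sigma(q),\qquad V=T+\sum_e\beta_e(q)\,\xi(T+\sigma_{e^+}).$$
For small $\rho$ we have $V>-1$ and $\partial_tV>0$, and $V=t$ near the boundary of $J$. Because the $\beta_e$ have disjoint supports,
$$\theta=-\frac{\nabla_qV}{\partial_tV}=\frac{\chi\nabla\sigma-\sum_eZ_e(q,T+\sigma_{e^+})}{1-\chi'\sigma}.$$
By (4), $\|\theta\|_{C^1}\le C\rho$. So lemma 6 applies when $\rho$ is small.

On every piece we have $\chi=1$, $\chi'=0$ and $\nabla\sigma=0$. Over a body all the $Z_e$ vanish, so $\theta=0$. Over the upper jaw of $e$ we have $T+\sigma_{e^+}=t$, so $\theta=-Z_e(q,t)$. Over the lower jaw, for $|t|\le2\lambda$, the number $T+\sigma_{e^+}=t+\sigma_{e^+}-\sigma_{e^-}$ is within $2\lambda$ of $\lambda S$. There $\xi$ vanishes, so $\theta=0$. $\square$

### 5.4 From a Demand to a Coloring

Let $h\in\mathcal H_3(\alpha,K)$ fit the observations within $\eta$, and let $\theta$ be its slope field. Comparing any point of a piece with a nearby observation on that piece gives
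$$\|\theta-\theta^*\|_2\le C_0K\eta^\alpha+C_0\eta+\eta\le\kappa.\tag{5}$$

A *track* on a gap is a piecewise $C^1$ function $G$ on that segment with $|G|\le1/10$ and $|\partial_2G-\theta_2(q,G)|\le\kappa$. Its *rise* is its value at the upper end minus its value at the lower end. The restriction of a leaf to a gap is a track.

LEMMA 8. *If two tracks on a gap differ by at most $D$ at one end, then their rises differ by at most $\kappa$.*

Proof: Start from that end. While the difference of the tracks is at most $2D$ in absolute value, its derivative is at most $C_0K(2D)^\alpha+2\kappa$ in absolute value. By (3), the accumulated change is at most $\kappa/2+2\kappa w<\kappa$. Since $\kappa<D$, the difference never reaches $2D$. $\square$

The next lemma is the key to the reduction.

LEMMA 9. *For each edge $e$ there is $s_e\in S$ with the following property. Every track on $a_ea'_e$ with $|G|\le D/2$ at one end has rise within $4\lambda$ of $s_e\lambda$.*

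Proof: We drop the subscript on the four points. For $|\tau|\le\lambda$, let $G_\tau$ be a leaf with $G_\tau(a)=\tau$, and put $y_\tau=G_\tau(b')$. We follow these leaves along the four sides of the rectangle with corners $a,a',b,b'$.

On the gap $aa'$, lemma 8 gives
$$|G_\tau(a')-G_0(a')-\tau|\le\kappa.\tag{6}$$

Along the lower jaw, (5) keeps $G_\tau$ inside $[-2\lambda,2\lambda]$ and gives $|G_\tau(b)-\tau|\le\kappa$. Applying lemma 8 on the gap $bb'$, we obtain
$$|y_\tau-y_0-\tau|\le3\kappa.\tag{7}$$

Along the upper jaw, the function $G_\tau+\beta_e\,\xi(G_\tau)$ has gradient $(1+\beta_e\xi')(\theta-\theta^*)$, whose norm is at most $2\kappa$. The jaw has length $3\ell$, while $\beta_e(a')=0$ and $\beta_e(b')=1$. Hence
$$|y_\tau+\xi(y_\tau)-G_\tau(a')|\le\kappa.\tag{8}$$

Subtracting (8) at $0$ from (8) at $\tau$, and using (6) and (7), gives $|\xi(y_\tau)-\xi(y_0)|\le6\kappa$. As $\xi$ is 1-Lipschitz, another use of (7) gives
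$$|\xi(y_0+\tau)-\xi(y_0)|\le9\kappa\qquad\text{for all }|\tau|\le\lambda.\tag{9}$$

Suppose $\mathrm{dist}(y_0/\lambda,S)>3$, and let $k$ be an integer nearest to $y_0/\lambda$. Then $\psi(k)=1$ and $\psi(k+1/2)=0$. Since $\chi=1$ within $\lambda$ of $y_0$, the function $\xi$ takes both values $100\kappa$ and $0$ there, contradicting (9). So $|y_0-s_e\lambda|\le3\lambda$ for some $s_e\in S$.

By (8), the rise of $G_0$ on $aa'$ is within $3\lambda+101\kappa$ of $s_e\lambda$. In particular $|G_0|\le3M\lambda\le D/2$ at both ends of this gap. By lemma 8, any track as in the statement has rise within $3\lambda+102\kappa\le4\lambda$ of $s_e\lambda$. $\square$

Proof of theorem 4: Part 1 is lemma 7. For part 2, choose a rooted spanning tree and one point in each body. Let $G$ be a leaf that vanishes at the point chosen for the root, and let $g_v$ be its value at the point chosen for $v$.

By (5), $G$ varies by at most $\kappa$ on each body. Induction along the tree, using lemma 9, shows that $|G|\le N(2M+5)\lambda\le D/2$ on all bodies. So lemma 9 applies to $G$ at every edge, and
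$$|g_{e^+}-g_{e^-}-s_e\lambda|\le5\lambda.$$

Define integers $k_v$ by taking $0$ at the root and requiring $k_{e^+}-k_{e^-}=s_e/M$ on tree edges. Then $|g_v-k_vM\lambda|\le5(N-1)\lambda$. For every edge of the graph it follows that
$$|(k_{e^+}-k_{e^-})M-s_e|\le10N<M.$$
The left side is a multiple of $M$, so it vanishes. Thus $k_{e^+}-k_{e^-}\in\{\pm1,\pm2\}$, and $k_v\bmod3$ is a proper coloring.

To compute this coloring it suffices to find each $s_e$. Run Euler's method for $\partial_2G=\theta_2(q,G)$ across $a_ea'_e$, starting from $G(a_e)=0$, with steps of length $\eta/10$ or less. At each step evaluate $h$ within $\eta$, at a price in $\mathbb Q^3$ whose coordinates $(q,t)$ are within $\eta/10$ of the current point, and round the slope to a multiple of $\eta$. Along each step the slope is then in error by at most $C_0K\eta^\alpha+C_0\eta+\eta\le\kappa$. So the polygon is a track, and by lemma 9 its rise identifies $s_e$.

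For $d>3$, take $q_i=p_i/p_d-1$ for $i<d$ and $t=3^d/\prod_kp_k-1$. Replace the factor 3 by $d$ in (1) and (2), and use the exponent $1/d$ in lemma 6. Now $|\theta_i|\le2d$, so shrink $\Sigma$, $\ell$ and the Euler step by a factor $d$. Place the drawing in the plane $q_3=\dots=q_{d-1}=0$. Multiply $\sigma$ and each $\beta_e$ by a fixed cutoff in the remaining coordinates that equals 1 near this plane. The proof then goes through, with constants depending on $d$. $\square$

## 6. UPPER BOUND FOR TWO GOODS

The rectangle in lemma 9 needs two relative prices. With only one, the weak axiom of revealed preference implies the strong axiom, and hence rationality (Rose [21]). Other restrictions on demand, such as normality, are also known to have simple tests in this case [5]. We show that a Lipschitz rational fit has an explicit formula, a variant of McShane's extension in which the cones are tilted and bent.

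THEOREM 10. *Let $L\ge1$ be an integer. Given observations of $f\in\mathcal C_2(L)$ at prices in $Q$, one can construct in polynomial time an $h\in\mathcal H_2(1,C_RL)$ that agrees with them, where $C_R$ depends only on $R$.*

Proof: Describe a budget by $q=p_1/p_2$ and $m=1/p_2$, and a demand by its first coordinate $\varphi(q,m)$. Its second coordinate is $m-q\varphi$. For $q<q'$ put $a=(m'-m)/(q'-q)$. The weak axiom says exactly that
$$\varphi(q,m)\le a\le\varphi(q',m')\quad\text{implies}\quad\varphi(q,m)=a=\varphi(q',m').\tag{10}$$
The true demand $\varphi=f_1$ satisfies (10). On the convex set
$$\Omega=\{2/R\le q\le R/2,\ 0<m<\min(1,q)\},$$
which contains $Q$, it is Lipschitz for the norm $|q|+|m|$ with constant $\Lambda=LR$.

Write the $i$th observation as $(q_i,m_i,a_i)$, where $a_i=\varphi(q_i,m_i)\in[0,1/2]$. With $s=q_i-q$ and $y=m-m_i+a_is$, define
$$F_i(q,m)=a_i-\frac{\Lambda y_+}{1+\Lambda s_+}-\Lambda y_--2\Lambda s_-,\qquad F=\max(0,F_1,\dots,F_n),$$
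where $y_\pm=\max(\pm y,0)$, and likewise for $s$.

We claim that $F_i\le\varphi$ on $Q$. There are three cases.

- Let $s\le0$. The Lipschitz bound gives $\varphi\ge a_i-\Lambda|y|-\frac32\Lambda|s|\ge F_i$.
- Let $s>0$ and $y\ge0$, and put $y_0=y/(1+\Lambda s)$. The budget $(q_i,m_i+y_0)$ lies in $\Omega$, since $m_i+y_0\le m+a_is<\min(1,q_i)$. There $\varphi\ge a_i-\Lambda y_0=F_i(q,m)$. The segment joining it to $(q,m)$ has slope exactly $a_i-\Lambda y_0$. So (10) gives $\varphi(q,m)\ge F_i(q,m)$.
- Let $s>0$ and $y<0$. If $|y|\ge1/R$, then $F_i<0$. Otherwise $(q,m-y)\in\Omega$, and the segment joining this point to $(q_i,m_i)$ has slope $a_i$. By (10), $\varphi(q,m-y)\ge a_i$. Hence $\varphi(q,m)\ge a_i-\Lambda|y|=F_i(q,m)$.

Thus $0\le F\le\varphi$ on $Q$, and $F(q_i,m_i)=a_i$. So $h=(F,\,m-qF)$ is a demand that agrees with the observations. Where $F_i>0$, its derivatives in $y$ and $s$ are at most $\Lambda$ and $2\Lambda$ in absolute value. Hence $h$ has the stated Lipschitz bound.

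It remains to verify (10) for $F$. In the variables $(s,y)$,
$$\partial_qF_i+F_i\,\partial_mF_i=-\partial_sF_i+(F_i-a_i)\,\partial_yF_i.$$
This equals $0$ for $s,y>0$, and $\Lambda^2y<0$ for $s>0>y$. For $s<0$ it is at most $-2\Lambda+\Lambda/2$ wherever $F_i>0$. Therefore $\partial_qF+F\partial_mF\le0$ almost everywhere in the plane.

Along almost every line of slope $a$, parametrized by $q$, the function $g=F-a$ consequently satisfies $g'\le\Lambda|g|$. By continuity, the integrated form of this inequality holds on every such line. If $g(q)\le0$, Gronwall's inequality gives $g(q')\le e^{-\Lambda(q'-q)}g(q)$ for $q'>q$. This implies (10), and Rose's theorem shows that $h$ is rational. $\square$

## 7. LEARNING WITH RATIONAL HYPOTHESES

We can now state the threshold.

THEOREM 11. *Fix $d\ge2$ and $L>1/d$.*

1. *For some constant $K$, the class $\mathcal C_d(L)$ is efficiently learnable by $\mathcal H_d(1/2,K)$, with hypotheses that maximize concave monotone utilities.*
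2. *If $d\ge3$ and $\alpha>1/2$, then for no constant $K$ is $\mathcal C_d(L)$ efficiently learnable by $\mathcal H_d(\alpha,K)$, unless NP = RP.*
3. *If $d=2$, then for some constant $K$ the class $\mathcal C_2(L)$ is efficiently learnable by $\mathcal H_2(1,K)$.*

Proof: Parts 1 and 3 follow from lemma 3 together with theorems 2 and 10, applied with $\lceil L\rceil$ in place of $L$.

For part 2 we argue as in [20]. Given a connected planar graph, form the $n$ observations of theorem 4. Run the learner on the uniform distribution over them, with $\varepsilon=\eta^2/n$ and $\delta=1/2$. If the graph is 3-colorable, the target lies in $\mathcal C_d(L)$. With probability at least $1/2$ the learner then returns an $h\in\mathcal H_d(\alpha,K)$ with $er(h)<\eta^2/n$. Such an $h$ fits every observation within $\eta$, so theorem 4 extracts a coloring from it.

We stop all computations at their polynomial time bounds, and accept only if a proper coloring has been produced. This places planar 3-colorability in RP. $\square$

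On $Q$, every member of $\mathcal C_d(L)$ belongs to $\mathcal H_d(1,L)$. So part 2 rules out efficient proper learning of income-Lipschitz demand, although by lemma 3 a polynomial number of observations is enough. The same construction applies to testing the income-Lipschitz hypothesis.

COROLLARY 12. *For each $d\ge3$ there is $\gamma>0$ such that, given $n$ observations, it is NP-hard to distinguish the case that some $f\in\mathcal C_d(1)$ agrees with them from the case that no $h\in\mathcal H_d(1,n^\gamma)$ does.*

Proof: Apply theorem 4 with $\alpha=1$, $L=1$ and $K=N$. Since $n$ is polynomial in $N$, we have $n^\gamma\le N$ for a suitable constant $\gamma>0$. $\square$

By contrast, rationalizability with no regularity requirement is decidable in polynomial time [11, 25], by linear programming [7] or by a search for cycles.

## 8. FUTURE RESEARCH

We have not determined the best exponent $\gamma$ in corollary 12. Nor have we treated moduli that improve on the square root by only a logarithmic factor. The hard distributions are concentrated on a carefully arranged set of budgets, and the threshold may be higher when prices have a density bounded below.

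One may also weaken the assumption on the agent. If her demand is Hölder with exponent $\beta<1$, a gap of width $w$ should be able to hide a rise of order $w^{1+\beta}$. A forbidden rise would then force demand to change by about $w^\beta$. This scaling suggests the following statement, which we have proved only for $\beta=1$.

CONJECTURE 1. *For $d\ge3$ and utility maximizing demands with Hölder exponent $\beta\in(0,1]$ and a sufficiently large fixed constant, the largest exponent attainable by an efficient learner with rational hypotheses is $\beta/(1+\beta)$, unless NP = RP.*
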